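\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\OC}{\mathcal{O}}
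\newcommand{\XC}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A connecting lemma by Lie brackets for control-affine systems satisfying the Lie algebra rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a connecting lemma for control-affine systems in which the only hypothesis on the vector fields is the Lie algebra rank condition. The control range is a compact convex neighborhood of the origin. For small $\eta$, every controlled chain in a given compact set, with jumps of size at most $\eta^{\kappa}$ separated by times at least $\eta$, is realized by a trajectory of one system that is $O(\eta)$-close to the original one. The perturbation is given by universal Lie polynomials, so it stays in the Lie algebra generated by the system. It follows that every linear control system on a connected Lie group satisfying the rank condition is a limit of affine systems having a control set with a nonempty interior. On a nilpotent group, it is a limit of controllable affine systems with the same linear part exactly when its spectrum lies on the imaginary axis. It also follows that, in any finite-dimensional Lie algebra of vector fields on a compact manifold, chain control sets with a nonempty interior are closures of control sets, for all systems satisfying the rank condition outside a set of positive Hausdorff codimension.
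\end{abstract}

{\small {\bf Keywords:} Control sets, chain control sets, connecting lemma, linear control systems, nilpotent Lie groups}

{\small {\bf Mathematics Subject Classification (2020): 93B05, 22E25, 37B65, 93B27}}

\section{Introduction}

Control sets with a nonempty interior are the regions in which a system can be steered back and forth at will. Chain control sets are their counterpart when arbitrarily small jumps are allowed. The latter are much easier to produce, since any equilibrium or recurrent trajectory lies in one. A basic problem of the theory is to remove the jumps.

For linear control systems on Lie groups, control sets were first obtained by assuming that the reachable set of the identity is open \cite{ADZ, DS16}. Da Silva and Rojas \cite{DR} showed that on nilpotent groups the Lie algebra rank condition (LARC) suffices when the derivation of the drift is invertible. Da Silva \cite{DS25} extended this to solvable groups, under a compactness assumption on the generalized kernel of the drift. Without such assumptions the picture breaks down. There is a system on the Heisenberg group that satisfies the LARC and has only one-point control sets \cite[Example 4.1]{DR}, although the whole group is chain controllable. This led the authors of \cite{DR} to expect no general existence result for non-regular drifts.

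The situation is similar for general control-affine systems. Colonius and Kliemann \cite[Chapter 4]{CK} remove the jumps by enlarging the control range, under their inner-pair condition, which Gayer \cite{Ga} verified for a class of higher order equations. Colonius and Du \cite{CD} remove them by shadowing, under hyperbolicity. The Heisenberg example has no control set with a nonempty interior for any control range, so these extra hypotheses cannot simply be dropped.

In this paper we show that the LARC alone is enough, provided that one also makes a small correction by Lie brackets. If $X_0$ is the drift and $X_1,\ldots,X_m$ are the control vector fields, we replace them by
$$X_0+\eta^2P_0(X_0,\ldots,X_m)\hspace{.5cm}\mbox{ and }\hspace{.5cm}(1+\eta)X_j+\eta^2P_j(X_0,\ldots,X_m).$$
Theorem \ref{main} states that, if the LARC holds on a compact set $Q$ and $\eta$ is small, then every chain in $Q$ with jumps of size at most $\eta^{\kappa}$, separated by times at least $\eta$, is realized by a trajectory of the new system. The $P_j$ are Lie polynomials with coefficients polynomial in $\eta$. They and the exponent $\kappa$ depend only on $m$ and on the length of the brackets needed in the LARC.

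This is a control analogue of the connecting lemma for pseudo-orbits of Bonatti and Crovisier \cite{BC}, which is a result in the $C^1$ topology. Here the perturbation is small in the $C^{\infty}$ topology, and nothing is assumed about genericity, singular trajectories or periodic orbits. Moreover, the perturbation preserves every class of vector fields that forms a Lie algebra, such as the analytic, polynomial, Hamiltonian or invariant ones. It therefore applies on Lie groups and homogeneous spaces, where perturbations by bump functions are not available.

We give two applications of this kind. First, every linear control system on a connected Lie group satisfying the LARC acquires a control set with a nonempty interior after arbitrarily small invariant vector fields are added to its drift and its control vectors (Theorem \ref{LCS}). The perturbed system is affine, and in general not linear. Thus the behavior of the Heisenberg example is never stable among affine systems. Second, in a finite-dimensional Lie algebra of complete vector fields, the systems satisfying the LARC for which control sets fail to account for the chains in compact sets form a set of positive Hausdorff codimension (Theorem \ref{typical}).

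The core of the proof is a result on free nilpotent groups (Theorem \ref{nilpotent}). We smooth the indicator function of the system semigroup with a Gaussian whose variances grow very fast along the central series. For such a Gaussian, the right-invariant derivatives along suitably corrected generators agree with the left-invariant ones up to a small horizontal divergence. The smoothed function is then a Lyapunov function for the corrected system. Exchanging right- and left-invariant derivatives against a kernel is an idea from hypoelliptic gradient estimates, see Driver and Melcher \cite{DM}. There a constant factor larger than one is lost, whereas we need a loss that tends to zero. The passage from the free nilpotent group to the manifold follows the classical approach of Rothschild and Stein \cite{RS} and Sussmann \cite{Su}.

Section 2 collects the definitions. Section 3 proves the connecting lemma, first on free nilpotent groups and then in general. Section 4 contains the two applications. Section 5 returns to the Heisenberg example, and shows that a perturbation may be needed even when the set of singularities of the drift is compact.

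\subsection*{Notations}

Manifolds are smooth, connected and second countable, and carry a Riemannian metric with distance $\dist$. Vector fields are smooth and are also regarded as differential operators, with $[X,Y]=XY-YX$. The identity of a Lie group is $e$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the parameters $\lambda$, $\eta$, $\delta$.

\section{Background}

\subsection{Control sets and chains}

Throughout the paper, $m\geq1$ and $\Omega\subset\R^m$ is compact and convex with $0\in\inner\Omega$. A {\bf control-affine system} on a manifold $M$ is
\begin{flalign*}
&&\dot{x}(t)=X_0(x(t))+\sum_{j=1}^mu_j(t)X_j(x(t)), &&\hspace{-1cm}\left(\Sigma\right)
\end{flalign*}
where ${\bf u}=(u_1,\ldots,u_m)$ is measurable with values in $\Omega$. Its solutions $\phi(t,x,{\bf u})$ are considered for as long as they exist. A control is {\bf bang-bang} if it is piecewise constant and its values are extreme points of $\Omega$. The set of points reachable from $x$ in positive time is $\OC^+(x)$, and $\Sigma$ is {\bf controllable} if $\OC^+(x)=M$ for all $x$.

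The system satisfies the {\bf LARC} on $Q\subset M$ if the iterated brackets of $X_0,\ldots,X_m$, including these fields themselves, span $T_xM$ for all $x\in Q$. If $Q$ is not mentioned, then $Q=M$. The LARC holds {\bf with step $r$} if brackets of length at most $r$ suffice. On a compact set this is the case for some $r$, and then the same $r$ works on a neighborhood.

\begin{definition}
A nonempty set $D\subset M$ is a {\bf control set} if it is maximal with the following two properties: from every $x\in D$ some trajectory remains in $D$ for all positive times, and $D\subset\cl(\OC^+(x))$ for every $x\in D$.
\end{definition}

We use three standard facts \cite[Chapter 3]{CK}. Distinct control sets are disjoint. A nonempty set $U$ with $U\subset\OC^+(x)$ for all $x\in U$ is contained in a control set. Under the LARC, if $\inner D\neq\emptyset$, then $\inner D$ is dense in $D$ and $\inner D\subset\OC^+(x)$ for all $x\in D$.

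\begin{definition}
An {\bf $(\varepsilon,T)$-chain} from $x$ to $y$ consists of points $x=x_0,\ldots,x_k=y$ with $k\geq1$, controls ${\bf u}_i$ and times $t_i\geq T$ such that
$$\dist(\phi(t_i,x_i,{\bf u}_i),x_{i+1})\leq\varepsilon,\hspace{.5cm}i=0,\ldots,k-1.$$
It lies {\bf in $Q$} if all its pieces $\phi([0,t_i],x_i,{\bf u}_i)$ do. A nonempty set $E$ is {\bf chain controllable (in $Q$)} if such a chain (in $Q$) exists for all $x,y\in E$ and all $\varepsilon,T>0$. A {\bf chain control set} is a maximal chain controllable set, as in \cite{CSV}. We call it {\bf confined} if it is chain controllable in some compact set.
\end{definition}

On a compact manifold all chain control sets are confined.

\begin{remark}
\label{gronwall}
By cutting the pieces of a chain, we can assume that $t_i\in[T,2T]$. Suppose that the chain lies in a compact set $Q$. Move $x_0$ and $x_k$, and change the vector fields near $Q$, by at most a small $\varepsilon'$, keeping all the other data. By Gronwall's inequality, the result is an $(\varepsilon+C\varepsilon',T)$-chain in the $C\varepsilon'$-neighborhood of $Q$. Here $C$ depends on $T$ and on $C^1$ bounds for the original fields near $Q$, but not on the chain.

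If all solutions are globally defined, the same estimate for the first piece shows that the closure of a chain controllable set is chain controllable. Under the LARC this applies to control sets with a nonempty interior, since any two of their interior points lie on a periodic trajectory.
\end{remark}

\subsection{Linear control systems}

Let $G$ be a connected Lie group and $\fg$ its Lie algebra of right-invariant vector fields. A vector field $\XC$ is {\bf linear} if its flow $\{\varphi_t\}_{t\in\R}$ consists of automorphisms. Then $(d\varphi_t)_e=\rme^{tA}$ for a derivation $A$, and bracketing with $\XC$ acts on $\fg$ as $A$, up to sign. The singularities of $\XC$ form a closed subgroup $\fix(\varphi)$. The {\bf central subgroup} $G^0$ is the connected subgroup whose Lie algebra is the sum of the real generalized eigenspaces of $A$ for the eigenvalues with zero real part.

An {\bf affine system} with linear part $\XC$ is
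\begin{flalign*}
&&\dot{x}(t)=\XC(x(t))+Y^0(x(t))+\sum_{j=1}^mu_j(t)Y^j(x(t)),\hspace{.5cm}Y^0,\ldots,Y^m\in\fg. &&\hspace{-1cm}\left(\Sigma_G\right)
\end{flalign*}
It is a {\bf linear control system (LCS)} if $Y^0=0$. In both cases,
\begin{equation}
\label{translation}
\phi(t,x,{\bf u})=\phi(t,e,{\bf u})\varphi_t(x).
\end{equation}
A LCS satisfies the LARC if and only if $\fg$ is the smallest $A$-invariant subalgebra containing $Y^1,\ldots,Y^m$ (see \cite{DR, Jo}).

\subsection{Free nilpotent groups}

Here and in Section 3, $\fn$ is the free nilpotent Lie algebra of step $r$ with generators $F_0,\ldots,F_m$, and $N$ is its simply connected group. For $v\in\R^m$ we put
$$F_v:=F_0+\sum_{j=1}^mv_jF_j.$$
Fix a basis $B_1,\ldots,B_d$ of $\fn$ made of iterated brackets, ordered by length and starting with $F_0,\ldots,F_m$. We identify $s\in\R^d$ with $\exp(\sum s_iB_i)\in N$. By the Baker--Campbell--Hausdorff formula,
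\begin{equation}
\label{law}
(xy)_i=x_i+y_i+\left(\mbox{a polynomial of degree $\leq r$ in the $x_k,y_k$ with $k<i$}\right),
\end{equation}
and the polynomial vanishes for $i\leq m+1$. Lebesgue measure is invariant under left and right translations. For $W\in\fn$, put
$$W^Lf(g):=\frac{d}{dt}\Big|_{t=0}f(g\exp tW)\hspace{.5cm}\mbox{ and }\hspace{.5cm}W^Rf(g):=\frac{d}{dt}\Big|_{t=0}f((\exp tW)g).$$
Both $B_i^L$ and $B_i^R$ have the form
\begin{equation}
\label{triangular}
\partial_i+\sum_{k>i}\alpha_{ik}(s_1,\ldots,s_{k-1})\,\partial_k,
\end{equation}
with polynomials $\alpha_{ik}$ of degree at most $r$ that vanish for $k\leq m+1$.

For $m+1\leq k\leq d$, let $N_k\simeq\R^k$ be the quotient of $N$ associated with the ideal spanned by $B_{k+1},\ldots,B_d$. Its invariant vector fields are obtained by deleting $\partial_{k+1},\ldots,\partial_d$.

\begin{lemma}
\label{horizontal}
On $N_k$, for every $i\leq k$, there are differential operators $D_{i0},\ldots,D_{im}$, with coefficients polynomial in $s_1,\ldots,s_{k-1}$, such that
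$$\partial_i=\sum_{l=0}^mF_l^L\circ D_{il}.$$
\end{lemma}

\begin{proof}
Let $\mathcal{D}$ be the algebra of differential operators on $\R^k$ with such coefficients, and consider the right ideal $\mathcal{I}=\sum_lF_l^L\mathcal{D}$. Each $B_i^L$ is a noncommutative polynomial in the $F_l^L$ without constant term, so $B_i^L\in\mathcal{I}$. Since $\alpha_{ij}$ does not depend on $s_j$, we have $\partial_i=B_i^L-\sum_{i<j\leq k}\partial_j\circ\alpha_{ij}$. Descending induction on $i$ gives $\partial_i\in\mathcal{I}$.
\end{proof}

\section{The connecting lemma}

\subsection{The nilpotent case}

Let $\gamma(t)=(2\pi)^{-1/2}\rme^{-t^2/2}$. Given positive integers $a_1,\ldots,a_d$ and a parameter $\lambda\geq1$, we define normalized coordinates and a probability density on $N$ by
$$\xi_i:=\lambda^{-a_i}s_i\hspace{.5cm}\mbox{ and }\hspace{.5cm}\mu(s):=\prod_{i=1}^d\lambda^{-a_i}\gamma(\xi_i).$$
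We also write $\mu(U)=\int_U\mu$.

\begin{proposition}
\label{gaussian}
There exist
\begin{enumerate}
\item integers $a_i$, with $a_i=1$ for $i\leq m+1$ and $a_i>ra_{i-1}$ for $i>m+1$;
\item elements $Z_0,\ldots,Z_m\in[\fn,\fn]$, whose coordinates are Laurent polynomials in $\lambda$;
\item polynomials $q_{jl}$ in the variables $\lambda^{-1},\xi_1,\ldots,\xi_d$,
\end{enumerate}
all depending only on $m$ and $r$, such that
\begin{equation}
\label{identity}
(F_j+Z_j)^R\mu=F_j^L\mu+\lambda^{-2}\sum_{l=0}^mF_l^L(q_{jl}\,\mu),\hspace{.5cm}j=0,\ldots,m.
\end{equation}
\end{proposition}

\begin{proof}
We prove the statement on $N_k$ by induction on $k$, with $\mu$ replaced by the product $\mu_k$ of its first $k$ factors. The group $N_{m+1}$ is abelian, so there we take $Z_j=0$ and $q_{jl}=0$.

Assume that the statement holds on $N_{k-1}$, with $Z_j$ in the span of the $B_i$, $m+1<i<k$. Call a function {\it admissible} if it is a polynomial in $s_1,\ldots,s_{k-1}$ whose coefficients are Laurent polynomials in $\lambda$. Using $\xi_1,\ldots,\xi_{k-1}$ instead gives the same class. Put $p_{jl}=\lambda^{-2}q_{jl}$ for $l\neq j$, and $p_{jj}=1+\lambda^{-2}q_{jj}$. Write
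$$\mu_k=\mu_{k-1}\,\beta(s_k),\hspace{.5cm}\beta(t)=\lambda^{-a_k}\gamma(\lambda^{-a_k}t),$$
where $a_k$ will be chosen last.

By (\ref{triangular}), the fields $(F_j+Z_j)^R$ and $F_l^L$ on $N_k$ are obtained from those on $N_{k-1}$ by adding terms $b_j\partial_k$ and $\alpha_l\partial_k$, with $b_j$ and $\alpha_l$ admissible. Also, $B_k^R=\partial_k$. Hence, for any $\theta_j\in\R$, the inductive hypothesis gives
\begin{equation}
\label{defect}
(F_j+Z_j+\theta_jB_k)^R\mu_k-\sum_lF_l^L(p_{jl}\mu_k)=c_j\,\mu_{k-1}\beta',\hspace{.5cm}c_j:=\theta_j+b_j-\sum_l\alpha_lp_{jl}.
\end{equation}
Choose $\theta_j$ so that $\int c_j\mu_{k-1}=0$. It is a Laurent polynomial in $\lambda$, because the moments of $\mu_{k-1}$ are.

The expansion of $c_j$ in products of Hermite polynomials $H_n=(-1)^n\gamma^{(n)}/\gamma$ of the variables $\xi_1,\ldots,\xi_{k-1}$ now has no constant term. Therefore $c_j\mu_{k-1}=\sum_{i<k}\partial_i(c_{ji}\mu_{k-1})$, with $c_{ji}$ admissible. By Lemma \ref{horizontal}, the right-hand side of (\ref{defect}) equals
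$$\sum_{i<k}\partial_i\left(c_{ji}\mu_{k-1}\beta'\right)=\sum_lF_l^L\Big(\sum_{i<k}D_{il}\left(c_{ji}\mu_{k-1}\beta'\right)\Big).$$
The coefficients of $D_{il}$ do not involve $s_k$. So the inner sum is a finite sum
$$\sum_{n\geq1}f_{jln}\,\mu_{k-1}\beta^{(n)}=\Big(\sum_{n\geq1}(-1)^n\lambda^{-na_k}f_{jln}H_n(\xi_k)\Big)\mu_k,$$
where the $f_{jln}$ are admissible and do not depend on $a_k$. Every term has $n\geq1$. Hence, for a large enough integer $a_k>ra_{k-1}$, the expression in parentheses is $\lambda^{-2}$ times a polynomial in $\lambda^{-1},\xi_1,\ldots,\xi_k$. Adding this polynomial to $q_{jl}$, and $\theta_jB_k$ to $Z_j$, completes the induction.
\end{proof}

\medskip

Since $\fn$ is free nilpotent, there is a unique homomorphism
$$\Theta=\Theta_{\lambda}:\fn\rightarrow\fn\hspace{.5cm}\mbox{ with }\hspace{.5cm}\Theta F_j=F_j+Z_j.$$
The map $\Theta-\mathrm{id}$ raises the length of brackets, so $\Theta$ is a unipotent automorphism. The entries of $\Theta$ and of $\Theta^{-1}$ are Laurent polynomials in $\lambda$.

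Let $S\subset N$ be the semigroup generated by the elements $\exp(tF_v)$, where $t>0$ and $v$ is an extreme point of $\Omega$. These $F_v$ generate $\fn$. By Krener's theorem \cite{Kr}, there are extreme points $v_1,\ldots,v_d$ such that the map
\begin{equation}
\label{krener}
(\tau_1,\ldots,\tau_d)\in(0,\infty)^d\mapsto\exp(\tau_1F_{v_1})\cdots\exp(\tau_dF_{v_d})
\end{equation}
has rank $d$ at some point. In particular, $S^{\circ}:=\inner S$ is nonempty.

\begin{theorem}
\label{nilpotent}
There is an integer $b=b(m,r)$ with the following property. Given $\Omega$ and $h\in N$, for all sufficiently large $\lambda$, every solution of
$$\dot{x}(t)=\left(\Theta F_{{\bf u}(t)}\right)^L(x(t)),\hspace{.5cm}x(0)=e,\hspace{.5cm}{\bf u}(t)\in\frac{\lambda}{\lambda+1}\,\Omega,$$
satisfies $x(t)\in Sh$ for all $t\geq\lambda^b$.
\end{theorem}

\begin{proof}
Put $a=\sum a_i$, $b=5a+10$, $\omega=\lambda^{-a-1}$ and $\rho=\lambda/(\lambda+1)$. Define
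$$V(x):=\mu(x^{-1}S^{\circ})=\int_{S^{\circ}}\mu(x^{-1}g)\,dg.$$
The density $\mu$ is a Schwartz function and the group law is polynomial. Hence $V$ is smooth, and
\begin{equation}
\label{derivative}
W^LV(x)=-\int_{x^{-1}S^{\circ}}W^R\mu,\hspace{.5cm}W\in\fn.
\end{equation}
Fix $x\in N$. The set $R:=x^{-1}S^{\circ}$ is open and satisfies $RS\subset R$. For a Schwartz function $f$, put
$$\Lambda_l(f):=-\int_RF_l^Lf,\hspace{.5cm}l=0,\ldots,m.$$
The argument has four steps. None of the constants depends on $x$.

{\bf Step 1:} If $f\geq0$ and $u\in\rho\Omega$, then
\begin{equation}
\label{gain}
\Lambda_0(f)+\sum_{l=1}^mu_l\Lambda_l(f)\geq(1-\rho)\Lambda_0(f)\geq0.
\end{equation}
Moreover, for Schwartz functions $f$ and $\tilde{f}$,
\begin{equation}
\label{domination}
|f|\leq\tilde{f}\hspace{.5cm}\implies\hspace{.5cm}|\Lambda_l(f)|\leq C\Lambda_0(\tilde{f}),\hspace{.5cm}l=0,\ldots,m.
\end{equation}

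Let $f\geq0$ and let $v$ be an extreme point of $\Omega$. For $t>0$ we have $R\exp(tF_v)\subset R$, and so $\int_Rf(g\exp tF_v)\,dg\leq\int_Rf$. Differentiation at $t=0$ gives $\Lambda_0(f)+\sum v_l\Lambda_l(f)\geq0$. By convexity, this holds for all $v\in\Omega$. The choices $v=0$ and $v=u/\rho$ give (\ref{gain}). Since $0\in\inner\Omega$, we also get $|\Lambda_l(f)|\leq C\Lambda_0(f)$. Applying this to the nonnegative functions $\tilde{f}\pm f$ gives (\ref{domination}).

{\bf Step 2:} For large $\lambda$ and all $u\in\rho\Omega$,
$$(\Theta F_u)^LV(x)\geq\frac{1}{2\lambda}\Lambda_0(\mu)-\lambda^{-b}.$$

Take $q=(1+|\xi|^2)^n$, with $n$ so large that $|q_{jl}|\leq Cq$ for all $\lambda\geq1$. By (\ref{identity}), (\ref{derivative}) and Step 1,
$$(\Theta F_u)^LV(x)\geq\frac{1}{\lambda+1}\Lambda_0(\mu)-C\lambda^{-2}\Lambda_0(q\mu).$$
Considering the cases $q\leq\lambda^{1/2}$ and $q>\lambda^{1/2}$, we see that $q\leq\lambda^{1/2}+\lambda^{-b}q^{2b+1}$. Since $\Lambda_0$ is a positive functional,
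$$\Lambda_0(q\mu)\leq\lambda^{1/2}\Lambda_0(\mu)+\lambda^{-b}\int_N\left|F_0^L(q^{2b+1}\mu)\right|.$$
By (\ref{triangular}) and the growth of the $a_i$, the field $F_0^L$, written in the variables $\xi$, is polynomial with coefficients bounded uniformly in $\lambda\geq1$. The last integral is therefore bounded uniformly in $\lambda$. Thus
$$(\Theta F_u)^LV(x)\geq\Big(\frac{1}{\lambda+1}-C\lambda^{-3/2}\Big)\Lambda_0(\mu)-C\lambda^{-b-2},$$
which proves Step 2.

{\bf Step 3:} For large $\lambda$, if $\omega\leq V(x)\leq1-\omega$, then $\Lambda_0(\mu)\geq c\lambda^{-5a-8}$.

Let $\Gamma=\{|\xi|\leq L\}$, where $L^2=4(a+2)\log\lambda$. Then $\mu(N\setminus\Gamma)\leq C\rme^{-L^2/4}<\omega$. So the connected set $\Gamma$ meets both $R$ and its complement, and it contains a point $g_0\in\partial R$. We claim that
\begin{equation}
\label{sides}
g_0S^{\circ}\subset R\hspace{.5cm}\mbox{ and }\hspace{.5cm}g_0(S^{\circ})^{-1}\cap R=\emptyset.
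\end{equation}
If $s\in S^{\circ}$ and $g\in R$ is close to $g_0$, then $g_0s=g(g^{-1}g_0s)\in RS\subset R$. If the second assertion failed, then $g_0\in RS\subset R$, which is impossible because $R$ is open.

Fix, independently of $x$ and $\lambda$, functions $\chi_{\pm}\in C_c^{\infty}(N)$ with integral one and support in $(S^{\circ})^{\pm1}$. Their difference has integral zero, so it is the Euclidean divergence of a smooth compactly supported vector field. By Lemma \ref{horizontal},
$$\chi_--\chi_+=\sum_lF_l^Lf_l,$$
where the $f_l$ are smooth and supported in a fixed compact set $K$. Left invariance and (\ref{sides}) give
\begin{equation}
\label{one}
\sum_l\Lambda_l\left(f_l(g_0^{-1}\,\cdot\,)\right)=\int_R(\chi_+-\chi_-)(g_0^{-1}g)\,dg=1.
\end{equation}
By (\ref{law}) and the growth of the $a_i$, multiplying $g_0$ on the right by an element of $K$ changes each $\xi_i$ by at most $CL^r/\lambda$, which tends to zero. So $|\xi|^2\leq2L^2$ on $g_0K$, and there
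$$\mu\geq c\lambda^{-a}\rme^{-L^2}=c\lambda^{-5a-8}.$$
Hence $|f_l(g_0^{-1}\,\cdot\,)|\leq C\lambda^{5a+8}\mu$ on all of $N$. Step 3 now follows from (\ref{domination}) and (\ref{one}).

{\bf Step 4:} For large $\lambda$ and $t\geq\lambda^b$, it holds that $x(t)\in Sh$.

By Steps 2 and 3, for almost all $t$,
$$\omega\leq V(x(t))\leq1-\omega\hspace{.5cm}\implies\hspace{.5cm}\frac{d}{dt}V(x(t))\geq c\lambda^{-5a-9}-\lambda^{-b}\geq\lambda^{-b}.$$
Any fixed nonempty open set has $\mu$-measure at least $c\lambda^{-a}$, which exceeds $\omega$ for large $\lambda$. In particular, $V(e)=\mu(S^{\circ})>\omega$. The absolutely continuous function $V(x(t))$ cannot decrease while it lies in $[\omega,1-\omega]$, and it crosses this interval in time less than $\lambda^b$. Hence $V(x(t))\geq1-\omega$ for all $t\geq\lambda^b$.

We also have $\mu(h^{-1}(S^{\circ})^{-1})>\omega$. So the sets $x(t)^{-1}S^{\circ}$ and $h^{-1}(S^{\circ})^{-1}$ intersect, which means that $x(t)\in S^{\circ}S^{\circ}h\subset Sh$.
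\end{proof}

\subsection{The general case}

We can now state the main result.

\begin{theorem}
\label{main}
For all $m,r\geq1$ there exist a positive integer $\kappa$ and Lie polynomials $P_0^{\pm},\ldots,P_m^{\pm}$ in $m+1$ variables with the following property. The $P_j^{\pm}$ are combinations of brackets of lengths $2,\ldots,r$, with coefficients polynomial in a parameter $\eta$.

Let $\Sigma$ be a control-affine system with vector fields $X=(X_0,\ldots,X_m)$, satisfying the LARC with step $r$ on a compact set $Q$. Let $\Sigma^{\pm}_{\eta}$ be the systems with the same control range and with vector fields
$$X_0+\eta^2P_0^{\pm}(X)\hspace{.5cm}\mbox{ and }\hspace{.5cm}(1\pm\eta)X_j+\eta^2P_j^{\pm}(X),\hspace{.3cm}j=1,\ldots,m.$$
Then there is $\eta_0>0$ such that, for $0<\eta<\eta_0$:
\begin{enumerate}
\item If there is an $(\eta^{\kappa},\eta)$-chain of $\Sigma$ in $Q$ from $x$ to $y$, then a trajectory of $\Sigma^+_{\eta}$ goes from $x$ to $y$;
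\item If there is an $(\eta^{\kappa},\eta)$-chain of $\Sigma^-_{\eta}$ in $Q$ from $x$ to $y$, then a trajectory of $\Sigma$ goes from $x$ to $y$.
\end{enumerate}
In both cases the trajectory has a bang-bang control, passes in order through the points $x_i$ of the chain, and stays within distance $\eta$ of the union of its pieces. The same $\eta_0$ works for all vector fields that are sufficiently $C^{\infty}$-close to $X$ on a compact neighborhood of $Q$.
\end{theorem}

For the proof we compare $\Sigma$ with the free nilpotent group. For $\delta>0$, let $\pi_{\delta}$ be the linear map that sends a bracket of length $k\leq r$ in $F_0,\ldots,F_m$ to $\delta^k$ times the same bracket in $X_0,\ldots,X_m$. Given a bounded measurable curve $w:[0,T]\rightarrow\fn$, its {\bf product} is the endpoint $x(T)$ of the solution of $\dot{x}=w(t)^L(x)$, $x(0)=e$. Its {\bf realization} from $y_0\in M$ is the solution of $\dot{y}=\pi_{\delta}(w(t))(y)$, $y(0)=y_0$. The next lemma is the usual Chen--Fliess estimate (cf. \cite{Su}).

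\begin{lemma}
\label{chen}
Let $Q$ be compact. There are $c,C>0$ such that the following holds whenever $\delta\leq1\leq\ell$ and $\delta\ell\leq c$. If two curves $w_1,w_2$ have the same product and $\int|w_i|\leq\ell$, then their realizations from any $y_0\in Q$ exist, have length at most $C\delta\ell$, and end at distance at most $C(\delta\ell)^{r+1}$ from each other.
\end{lemma}

\begin{proof}
Let $Q_1$ be a compact neighborhood of $Q$. In $Q_1$, a realization has speed at most $C\delta|w(t)|$. So it remains in $Q_1$ if $c$ is small, and the bound on the length follows.

Embed $\fn$ and $N$ in the free associative algebra on $F_0,\ldots,F_m$, truncated above degree $r$. Extend $\pi_{\delta}$ by sending the word $F_{j_1}\cdots F_{j_k}$ to the operator $\delta^kX_{j_1}\cdots X_{j_k}$. The product of $w$ is
$$x(T)=1+\sum_{k=1}^r\int_{0<t_1<\cdots<t_k<T}w(t_1)\cdots w(t_k)\,dt.$$
For a smooth function $f$, iterate $r+1$ times the formula
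$$f(y(t))=f(y_0)+\int_0^t\big(\pi_{\delta}(w(\tau))f\big)(y(\tau))\,d\tau.$$
The terms of degree at most $r$ in $\delta$ add up to $(\pi_{\delta}(x(T))f)(y_0)$. Each of the other terms, including the remainder, has degree at least $r+1$ in $\delta$ and contains at most $r+1$ factors $w$. Thus
$$\left|f(y(T))-\big(\pi_{\delta}(x(T))f\big)(y_0)\right|\leq C(\delta\ell)^{r+1}.$$
It remains to apply this to $w_1$ and $w_2$, with $f$ running over the components of an embedding of $M$ in a Euclidean space.
\end{proof}

\medskip

{\bf Proof of Theorem \ref{main}:} Put $\lambda=1/\eta$. Automorphisms of $\fn$ and the corresponding automorphisms of $N$ are denoted by the same letter.

{\bf Step 1:} Definition of the perturbations.

For an automorphism $\Phi$ of $\fn$, let $\Sigma[\Phi]$ be the system with vector fields $\delta^{-1}\pi_{\delta}(\Phi F_j)$, so that $\Sigma[\mathrm{id}]=\Sigma$. After rescaling time, its trajectories of duration $\delta T$ are the realizations of the curves $\Phi F_{{\bf u}(t)}$, $t\in[0,T]$, with ${\bf u}(t)\in\Omega$.

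Let $\Delta_t$ be the automorphism that fixes $F_0$ and multiplies $F_1,\ldots,F_m$ by $t$. Put
$$\Phi^+=\Delta_{1+\eta}\Theta^{-1},\hspace{.5cm}\Phi^-=\Theta\Delta_{1-\eta}\hspace{.5cm}\mbox{ and }\hspace{.5cm}\Sigma^{\pm}_{\eta}=\Sigma[\Phi^{\pm}].$$
There is an integer $n_0=n_0(m,r)\geq1$ such that $\Phi^{\pm}$ and their inverses have norm at most $\lambda^{n_0}$ for large $\lambda$. We choose
$$\nu=(r+1)(n_0+b+1)+n_0+2,\hspace{.5cm}\delta=\eta^{\nu},\hspace{.5cm}\kappa=r\nu+n_0+2.$$
With $\ell:=\lambda^{n_0+b+1}$ and $\sigma:=\delta^r\lambda^{-n_0-1}$, these choices give
\begin{equation}
\label{scales}
(\delta\ell)^{r+1}=\eta\sigma=\eta^{\kappa}\hspace{.5cm}\mbox{ and }\hspace{.5cm}\delta\lambda^b\leq\delta\ell\leq\eta^2.
\end{equation}
The elements $\Phi^{\pm}F_j-\Delta_{1\pm\eta}F_j$ lie in $[\fn,\fn]$, and their coordinates are Laurent polynomials in $\eta$ with poles of order at most $n_0$. The map $\delta^{-1}\pi_{\delta}$ multiplies a bracket of length $k\geq2$ by $\eta^{\nu(k-1)}$, and $\nu\geq n_0+2$. So $\Sigma^{\pm}_{\eta}$ have the stated form.

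We treat both items at once. Let $(\Phi_1,\Phi_2)$ be $(\mathrm{id},\Phi^+)$ for item 1, and $(\Phi^-,\mathrm{id})$ for item 2. Then
\begin{equation}
\label{pair}
\Phi_1=\Phi_2\,\Theta\,\Delta_{\rho},\hspace{.5cm}\mbox{ with }\hspace{.5cm}\rho=\frac{1}{1+\eta}\hspace{.3cm}\mbox{ or }\hspace{.3cm}\rho=1-\eta,
\end{equation}
and in both cases $\rho\leq\lambda/(\lambda+1)$.

{\bf Step 2:} Let a trajectory of $\Sigma[\Phi_1]$ go from $y_0\in Q$ to $y_1\in Q$ in time $\delta T$, with $T\in[\lambda^b,2\lambda^b]$. If $\lambda$ is large, then every point within distance $\eta^{\kappa}$ of $y_1$ is reached from $y_0$ by a bang-bang trajectory of $\Sigma[\Phi_2]$ of length at most $\eta$.

Let $h$ be the value of (\ref{krener}) at a point where it has rank $d$. By the inverse function theorem, for $W$ in a fixed ball around $0\in\fn$, the element $h\exp W$ is the value of (\ref{krener}) at bounded positive times that depend continuously on $W$.

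The given trajectory is the realization of a curve $\Phi_1F_{{\bf u}(t)}$, $t\in[0,T]$. By (\ref{pair}) and Theorem \ref{nilpotent}, the product of this curve is $\Phi_2(sh)$ for some $s\in S$. Fix a bang-bang control ${\bf v}$ such that $F_{{\bf v}(t)}$ has product $s$. The $F_0$-coordinate is a homomorphism $N\rightarrow\R$, it is preserved by $\Phi_1$ and $\Phi_2$, and it measures the duration of controls. Hence ${\bf v}$ has duration at most $T$.

Let $n=\dim M$. Choose $B_{i_1},\ldots,B_{i_n}$, of lengths $k_1,\ldots,k_n$, such that the fields $U_j=\pi_1(B_{i_j})$ form a basis at $y_1$. By the LARC and the compactness of $Q$, this can be done with a uniform lower bound on the volume of the basis. For $z\in\R^n$, let $\psi(z)$ be the image of $y_1$ under the time-one flow of $\sum z_jU_j$. Then $\psi$ is a bi-Lipschitz parametrization of a neighborhood of $y_1$ by a ball, with uniform radius and constants.

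For $|z|\leq1$, put
$$W(z)=\lambda^{-n_0-1}\sum_{j=1}^nz_j\delta^{r-k_j}B_{i_j},\hspace{.5cm}\mbox{ so that }\hspace{.5cm}\pi_{\delta}(W(z))=\sigma\sum_{j=1}^nz_jU_j.$$
We have $|\Phi_2^{-1}W(z)|\leq C/\lambda$. So we can append $d$ constant arcs to ${\bf v}$, with durations continuous in $z$, to obtain a bang-bang control ${\bf v}_z$ such that $F_{{\bf v}_z(t)}$ has product $sh\exp(\Phi_2^{-1}W(z))$. Consider the two curves
\begin{itemize}
\item[(i)] $\Phi_2F_{{\bf v}_z(t)}$;
\item[(ii)] $\Phi_1F_{{\bf u}(t)}$, followed by the constant $W(z)$ during one unit of time.
\end{itemize}
Both have product $\Phi_2(sh)\exp W(z)$, and both have $L^1$ norm at most $C\lambda^{n_0+b}\leq\ell$. The realization of (ii) from $y_0$ ends at $\psi(\sigma z)$. The realization of (i) is a bang-bang trajectory of $\Sigma[\Phi_2]$, whose endpoint $y(z)$ is continuous in $z$. By Lemma \ref{chen} and (\ref{scales}), this trajectory has length at most $C\eta^2\leq\eta$, and $\dist(y(z),\psi(\sigma z))\leq C\eta\sigma$. Therefore
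$$\left|\sigma^{-1}\psi^{-1}(y(z))-z\right|\leq C\eta\leq\frac{1}{2},\hspace{.5cm}|z|\leq1.$$
By Brouwer's fixed point theorem, the map $z\mapsto\sigma^{-1}\psi^{-1}(y(z))$ covers the ball of radius $1/2$. So the points $y(z)$ cover a ball of radius $c\sigma$ around $y_1$. Since $\eta^{\kappa}=\eta\sigma<c\sigma$ for small $\eta$, Step 2 follows.

{\bf Step 3:} Conclusion.

The pieces of the chain have duration at least $\eta\geq\delta\lambda^b$. Cut them into arcs with durations in $[\delta\lambda^b,2\delta\lambda^b]$. By Step 2, the initial point of each arc is joined to the initial point of the next one, and that of the last arc is joined to $y$. The concatenation is the required trajectory.

Besides $m$, $r$, $\Omega$ and the metric, the constants depend only on bounds for finitely many derivatives of the $X_j$ near $Q$, and on the lower bound for the volumes used in Step 2. This gives the uniformity of $\eta_0$. \hspace*{\fill}$\Box$

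\medskip

In terms of control sets, the theorem reads as follows.

\begin{corollary}
\label{controlsets}
Assume that $\Sigma$ satisfies the LARC with step $r$ on a compact set $Q$. For all small $\eta>0$, every set $E$ that is chain controllable in $Q$ lies in the interior of a control set $D_{\eta}$ of $\Sigma_{\eta}^+$. If $Q=M$, it also holds that:
\begin{enumerate}
\item If $E$ is a chain control set, then $\cl(D_{\eta})\rightarrow E$ in the Hausdorff metric as $\eta\rightarrow0$;
\item $M$ is chain controllable for $\Sigma$ if and only if $\Sigma^+_{\eta}$ is controllable for all small $\eta$;
\item If $\Sigma$ is not controllable and $\eta$ is small, then no system sufficiently close to $\Sigma^-_{\eta}$ is controllable.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} on a compact neighborhood $Q'$ of $Q$ where the LARC holds with step $r$. By Remark \ref{gronwall}, there is a neighborhood $U$ of $E$, depending on $\eta$, any two points of which are joined by an $(\eta^{\kappa},1)$-chain in $Q'$. They are then joined by a trajectory of $\Sigma^+_{\eta}$, and so $U$ is contained in a control set.

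Let $Q=M$. Remark \ref{gronwall} shows that chain controllability passes to limits: if $\{x,y_k\}$ is chain controllable for $\Sigma_k$, with $\Sigma_k\rightarrow\Sigma$ and $y_k\rightarrow y$, then $\{x,y\}$ is chain controllable for $\Sigma$. Taking $x\in E$ and $y_k\in\cl(D_{\eta_k})$ with $\eta_k\rightarrow0$, we get $y\in E$. This proves item 1. The same argument gives the ``if'' part of item 2, and the ``only if'' part is the case $U=M$ above.

Finally, if $\Sigma$ is not controllable, then $M$ is not chain controllable for $\Sigma^-_{\eta}$, by item 2 of Theorem \ref{main}. Hence $\Sigma^-_{\eta}$ is not a limit of controllable systems.
\end{proof}

\begin{remark}
The LARC cannot be weakened for analytic systems. If it fails at $x$, then every system built from the Lie algebra of $\Sigma$ keeps $x$ in an immersed submanifold of positive codimension, whereas the endpoints of the chains from $x$ fill an open set. We have made no attempt to optimize $\kappa$.
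\end{remark}

\section{Control sets on Lie groups and homogeneous spaces}

\subsection{Control sets of LCSs}

On a Lie group, translations allow us to drop the compactness assumption. We endow $G$ with a right-invariant metric. The next lemma follows an argument of \cite{DS16}.

\begin{lemma}
\label{central}
For a LCS on a connected solvable Lie group $G$, the central subgroup $G^0$ is chain controllable.
\end{lemma}

\begin{proof}
Let $H$ be a connected solvable Lie group, $B$ a neighborhood of $e$, and $\psi$ an automorphism whose differential has only eigenvalues of modulus one. We claim that
$$P:=\bigcup_{k\geq0}B\psi(B)\cdots\psi^k(B)\hspace{.5cm}\mbox{ equals }H.$$
We argue by induction on $\dim H$, and may pass to the simply connected covering. By induction, the commutator subgroup $H'$ is contained in $P$. Then $H'=\psi^{k+1}(H')\subset\psi^{k+1}(P)$ for all $k$, and so $PH'\subset P$.

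The image of $P$ in the vector space $H/H'$ contains the convex set $\bigcup_k(B'+\cdots+\psi^k(B'))$, where $B'$ is a ball around the origin. For every linear functional $p\neq0$, the series $\sum_k|p\circ\psi^k|$ diverges. So this convex set lies in no half-space, and it is the whole space. Hence $H=PH'=P$.

Apply the claim to $H=G^0$, $\psi=\varphi_T$ and $B=\{g\in G^0;\dist(g,e)<\varepsilon\}$. Any sequence with $x_{i+1}\in B\psi(x_i)$ is an $(\varepsilon,T)$-chain for the zero control. Thus there are chains from $e$ to every point of $G^0$. Such a chain from $x$ to $e$ exists if $x\in\psi^{-1}(B^{-1})\cdots\psi^{-k}(B^{-1})$ for some $k$. This holds for every $x\in G^0$, by the claim for $\psi^{-1}$ and the neighborhood $\psi^{-1}(B^{-1})$.
\end{proof}

\begin{theorem}
\label{LCS}
Let $\Sigma_G$ be a LCS on a connected Lie group $G$ satisfying the LARC. There are affine systems $\Sigma^+_{\eta}$, with the same linear part and control range, whose invariant vector fields differ from those of $\Sigma_G$ by $O(\eta)$, such that for all small $\eta>0$:
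\begin{enumerate}
\item Every chain control set of $\Sigma_G$ for the right-invariant metric, compact or not, lies in the interior of a control set of $\Sigma^+_{\eta}$;
\item $\Sigma^+_{\eta}$ has a control set whose interior contains the identity component of $\fix(\varphi)$ and, if $G$ is solvable, the whole central subgroup $G^0$;
\item If $G$ is solvable and all eigenvalues of $A$ have zero real part, then $\Sigma^+_{\eta}$ is controllable.
\end{enumerate}
\end{theorem}

\begin{proof}
Add the equation $\dot{\tau}=1$ to $\Sigma_G$. The resulting system on $G\times\R$ satisfies the LARC with some step $r$, because the $Y^j$ and the brackets of length at least two span $\fg$. Let $\Sigma^+_{\eta}$ be the perturbation of $\Sigma_G$ given by Theorem \ref{main} for this $r$. Brackets of length at least two belong to $\fg$ and have no $\tau$-component. So $\Sigma^+_{\eta}$ is affine with linear part $\XC$, and the perturbation of the extended system is $\Sigma^+_{\eta}$ together with $\dot{\tau}=1$.

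Apply Theorem \ref{main} to the extended system, on a compact set containing all trajectories from $(e,0)$ of duration at most $2$. For small $\eta$ and $t\in[1,2]$, it shows that every point within distance $\eta^{\kappa}$ of $\phi(t,e,{\bf u})$ is reached from $e$ by $\Sigma^+_{\eta}$ in time exactly $t$. Both systems satisfy (\ref{translation}), and right translations are isometries. Hence, for every $x\in G$, every point within distance $\eta^{\kappa}$ of $\phi(t,x,{\bf u})$ is reached from $x$ by $\Sigma^+_{\eta}$.

Consequently, the endpoints of every $(\eta^{\kappa},1)$-chain in $G$ are joined by a trajectory of $\Sigma^+_{\eta}$. By (\ref{translation}), the maps $\phi(t,\cdot\,,{\bf u})$ with $t\in[1,2]$ are uniformly Lipschitz. As in Corollary \ref{controlsets}, every chain controllable set therefore has a neighborhood any two points of which are joined by a trajectory of $\Sigma^+_{\eta}$. This proves item 1.

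The identity component of $\fix(\varphi)$ is a connected set of equilibria, and so it is chain controllable. Together with Lemma \ref{central}, this gives item 2. In item 3 we have $G^0=G$, so the neighborhood above is $G$.
\end{proof}

\medskip

On nilpotent groups we recover the classical controllability criterion for linear systems with bounded controls, up to an arbitrarily small perturbation.

\begin{corollary}
\label{kalman}
A LCS on a connected nilpotent Lie group satisfying the LARC is a limit of controllable affine systems with the same linear part and control range if and only if all eigenvalues of $A$ have zero real part.
\end{corollary}

\begin{proof}
Sufficiency is part of Theorem \ref{LCS}. Conversely, the eigenvalues of $A$ are sums of eigenvalues of the map induced on $\fg/[\fg,\fg]$. If one of them has nonzero real part, then $\fg/[\fg,\fg]$ has a nonzero quotient $V$ on which the eigenvalues of $A$ have real parts that are all positive or all negative.

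The corresponding homomorphism from the simply connected covering of $G$ onto $V$ descends to $G$. Indeed, the kernel of the covering is discrete and hence fixed by the flow, and $0$ is the only fixed point in $V$. So any affine system with linear part $\XC$ projects onto a system $\dot{v}=Av+f({\bf u}(t))$ on $V$, with $f$ bounded on $\Omega$. Its positive orbits or its negative orbits are bounded, and it is not controllable.
\end{proof}

\subsection{Finite-dimensional Lie algebras}

Let $\fl$ be a finite-dimensional Lie algebra of complete vector fields on $M$, as in Jouan's equivalence theorem \cite{Jo}. We fix $\Omega$ and identify systems with tuples $X\in\fl^{m+1}$. Their solutions are globally defined. The polynomial rate in Theorem \ref{main} now gives a result about unperturbed systems.

\begin{theorem}
\label{typical}
There is a meager set $\mathcal{N}\subset\fl^{m+1}$, of Hausdorff dimension strictly smaller than $\dim\fl^{m+1}$, with the following property. If $X\notin\mathcal{N}$ satisfies the LARC and $E$ is a confined chain control set of $X$, then:
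\begin{enumerate}
\item $E$ lies in the closure of the union of the control sets with a nonempty interior;
\item If $\inner E\neq\emptyset$, or if $X$ has only finitely many control sets with a nonempty interior, then $E$ is the closure of a control set with a nonempty interior.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $r=\dim\fl$, so that the LARC, wherever it holds, holds with step $r$. Let $\Psi=\Psi_{\eta}:\fl^{m+1}\rightarrow\fl^{m+1}$ be the polynomial map $\Sigma\mapsto\Sigma^+_{\eta}$. On bounded sets, $\Psi=\mathrm{id}+O(\eta)$ in the $C^1$ norm.

Fix compact sets $Q,K_1,K_2\subset M$, and let $Q_s$ be the closed $s$-neighborhood of $Q$. Call a system {\it $s$-linked} if there are points $x_1\in K_1$ and $x_2\in K_2$ that are joined in both directions by $(\varepsilon,1)$-chains in $Q_s$, for every $\varepsilon>0$. Let $\mathcal{P}$ be the set of systems having a control set whose interior meets both $K_1$ and $K_2$.

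Any tuple satisfying the LARC on $Q$ is the center of a ball $\mathcal{U}$ on which Theorem \ref{main} holds, with a uniform $\eta_0$, for some compact $Q_{s_0}$ with $s_0>0$. Let $\mathcal{U}'$ be the concentric open ball of half the radius, and put
$$\mathcal{B}:=\{X\in\mathcal{U}';\;X\mbox{ is $0$-linked and }X\notin\mathcal{P}\}.$$

{\bf Step 1:} Let $\eta$ be small and $s+2\eta\leq s_0$. If $X,X'\in\mathcal{U}$, $X$ is $s$-linked and $|X'-X|\leq\eta^{\kappa+1}$, then $\Psi(X')$ belongs to $\mathcal{P}$ and is $(s+2\eta)$-linked.

By Remark \ref{gronwall}, all points near $x_1$ and all points near $x_2$ are joined in both directions by $(\eta^{\kappa},1)$-chains of $X'$ in $Q_{s+\eta}$. By Theorem \ref{main}, they are joined in both directions by trajectories of $\Psi(X')$ in $Q_{s+2\eta}$. Hence $x_1$ and $x_2$ are interior points of one control set of $\Psi(X')$, and they lie on a periodic trajectory in $Q_{s+2\eta}$.

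{\bf Step 2:} The upper Minkowski dimension of $\mathcal{B}$ is at most $\dim\fl^{m+1}-1/(\kappa+1)$.

Put $\varepsilon=\eta^{\kappa+1}$, and let $O$ be the open $\varepsilon/2$-neighborhood of $\mathcal{B}$. Fix a small $c_0\in(0,s_0/2)$. For small $\eta$ and $i\leq c_0/\eta$, the sets $\Psi^i(O)$ and their $\varepsilon$-neighborhoods are contained in $\mathcal{U}$. By Step 1 and induction, the elements of $\Psi^i(O)$ are $2i\eta$-linked for $1\leq i\leq c_0/\eta$.

Let $X\in O$ and $2\leq i\leq c_0/\eta$. By Step 1, $\Psi$ maps the ball of radius $\varepsilon$ around $\Psi^{i-1}(X)$ into $\mathcal{P}$. Since $\Psi$ is $C^1$-close to the identity, the image contains the ball of radius $\varepsilon/2$ around $\Psi^i(X)$. This ball therefore misses $\mathcal{B}$, that is, $\Psi^i(X)\notin O$.

As $\Psi$ is injective on $\mathcal{U}$, the sets $\Psi^i(O)$ with $i$ even and $0\leq i\leq c_0/\eta$ are pairwise disjoint. Each has volume at least $(1-C\eta)^{c_0/\eta}\vol(O)\geq c\vol(O)$, and all lie in $\mathcal{U}$. Hence
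$$\vol(O)\leq C\eta=C\varepsilon^{1/(\kappa+1)},$$
which proves Step 2. In particular, $\mathcal{B}$ is nowhere dense.

{\bf Step 3:} Conclusion.

Let $Q$ run over a compact exhaustion of $M$, and $K_1,K_2$ over the closures of a countable basis of relatively compact open sets. For each choice, cover the tuples satisfying the LARC on $Q$ by countably many balls $\mathcal{U}'$. Let $\mathcal{N}$ be the union of all the resulting sets $\mathcal{B}$. By Step 2, it is meager and has Hausdorff dimension at most $\dim\fl^{m+1}-1/(\kappa+1)$.

Let $X$ and $E$ be as in the statement. By construction, given $x,y\in E$ and any neighborhoods of $x$ and $y$, there is a control set whose interior meets both neighborhoods. This gives item 1.

Under either assumption of item 2, it follows that $E$ meets the closure of a control set $D$ with a nonempty interior. Since $\cl(D)$ is chain controllable, $\cl(D)\subset E$. Now take $x\in\inner D$, with the neighborhood $\inner D$, and any $y\in E$. The control set obtained above must be $D$, and hence $y\in\cl(D)$.
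\end{proof}

\medskip

Ayala, Da Silva and San Martin \cite{ADS} showed that on flag manifolds the chain control sets are closures of control sets when the two families have the same number of elements. By the previous theorem, the exceptions are rare, even with a single input.

\begin{corollary}
Let $G$ be a connected noncompact semisimple Lie group with finite center. For all right-invariant systems outside a subset of $\fg^{m+1}$ of positive Hausdorff codimension, every chain control set of the induced system on any flag manifold of $G$ is the closure of a control set with a nonempty interior.
\end{corollary}

\begin{proof}
A semisimple Lie algebra is generated by two elements \cite{Ku}, so the tuples that do not generate $\fg$ form a proper algebraic subset. For the other tuples the LARC holds, and the system semigroup has a nonempty interior. On each flag manifold there are then only finitely many control sets with a nonempty interior \cite{ST, ADS}. It remains to apply Theorem \ref{typical} to the finitely many flag manifolds of $G$, which are compact.
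\end{proof}

\section{Two non-regular LCSs}

\begin{example}
\label{heisenberg}
{\it The bracket terms cannot be omitted}

The system of \cite[Example 4.1]{DR} on the Heisenberg group is $\dot{x}=y$, $\dot{y}=u$, $\dot{z}=\frac{1}{2}xu$. In the coordinates $(x,y,w)$, with $w=xy-2z$, its vector fields satisfy
$$X_0=y\,\partial_x+y^2\partial_w,\hspace{.5cm}X_1=\partial_y\hspace{.5cm}\mbox{ and }\hspace{.5cm}[X_1,[X_1,X_0]]=2\,\partial_w.$$
Since $\dot{w}=y^2$, every periodic trajectory lies in the plane $y=0$. So there is no control set with a nonempty interior, whatever the control range. In particular, Theorem \ref{main} is false if the $P_j^+$ are replaced by zero.

The derivation of this system is nilpotent. By Theorem \ref{LCS}, the system $\Sigma^+_{\eta}$ is controllable for all small $\eta$. Here a suitable correction can also be found by hand. For $\varepsilon>0$, the drift $X_0-\varepsilon[X_1,[X_1,X_0]]$ gives $\dot{w}=y^2-2\varepsilon$. The system in $(x,y)$ is controllable, resting at its origin lowers $w$ by any prescribed amount, and long loops with $y^2>2\varepsilon$ most of the time raise $w$ as much as we wish. Hence the corrected system is controllable.
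\end{example}

\begin{example}
{\it A compact set of singularities and no control set with a nonempty interior}

Let $\fg$ have basis $Y_0,Y_1,Y_2,Y_3,Z_1,Z_2,Z_3$, with nonzero brackets
$$[Y_0,Y_1]=Z_1,\hspace{.5cm}[Y_0,Y_2]=Z_2\hspace{.5cm}\mbox{ and }\hspace{.5cm}[Y_1,Y_2]=Z_3.$$
The map $A$ given by $Y_0\mapsto Y_1\mapsto Y_2\mapsto Y_3\mapsto0$ and $Z_1\mapsto Z_2\mapsto Z_3\mapsto0$ is a derivation. Its kernel is spanned by the central elements $Y_3$ and $Z_3$. Let $G$ be the quotient of the simply connected group by $\exp(\Z Y_3+\Z Z_3)$. The flow associated with $A$ descends to $G$. Its fixed points lift to fixed points, so $\fix(\varphi)=\exp(\ker A)$ is a two-dimensional torus.

The LCS with this drift and the single control vector $Y_0$ satisfies the LARC. Taking the quotient by the $A$-invariant ideal spanned by $Y_2,Y_3,Z_2,Z_3$ projects it onto the system of Example \ref{heisenberg}. A control set with a nonempty interior would therefore give an open set of points on periodic trajectories of that system, which is impossible.
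\end{example}

\begin{remark}
The last example shows that the compactness of $\fix(\varphi)$, assumed in Theorem 3.4 of the arXiv version of \cite{DR}, is not sufficient by itself: the derivation induced on $G/\fix(\varphi)$ need not be invertible. It does not affect the regular case treated there, nor the result of \cite{DS25}, whose hypothesis concerns the generalized kernel. None of these results is used in our proofs.
\end{remark}

\end{document}
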